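# THE PROJECTED HYBRID OF CG-DESCENT AND DPR CAN DIVERGE ON A CONVEX QUADRATIC IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HZPR method of Qu, Liu and Li combines the CG-DESCENT and DPR parameters with a projection that enforces sufficient descent. We determine what this projection costs on convex quadratics. Suitably chosen step-lengths, with arbitrarily small relative errors, can multiply the distance to the minimizer by a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number. This is the largest order possible for a descent method. In Hilbert space such steps can send the iterates to infinity while the function values stay away from the minimum. In contrast, under all strong Wolfe steps on a convex quadratic, CG-DESCENT and the same hybrid without the projection never exceed the initial distance, and their function values converge at the rate $O(1/k)$.

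**Key words:** *conjugate gradient method, sufficient descent property, strong Wolfe line search, convex quadratic, lower bound*

**Mathematics Subject Classification:** *90C30, 65K05, 90C60*

## 1 Introduction

To minimize a smooth function $f$ with gradients $g_k=\nabla f(x_k)$, a conjugate gradient method takes steps

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

The step-length is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.3}$$

where $0<\delta<\sigma<1$. With $y_{k-1}=g_k-g_{k-1}$, the CG-DESCENT parameter of Hager and Zhang [6] and the DPR parameter of Yu, Guan and Chen [14] are

$$\beta_k^N=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-2\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2},\qquad
\beta_k^{DPR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}-C\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{\|g_{k-1}\|^4}.$$

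The second term of each formula is a correction designed to give descent. Another way to obtain descent, used by Cheng [1] and by Zhang and Zhou [15], is to project $d_{k-1}$ onto the orthogonal complement of $g_k$. This replaces (1.2) by

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}, \tag{1.4}$$

and gives $g_k^Td_k=-\|g_k\|^2$.

Qu, Liu and Li [13] use both devices. Their HZPR method is (1.4) with

$$\beta_k=\max\{0,\min\{\beta_k^N,\beta_k^{DPR}\}\}. \tag{1.5}$$

Following Gilbert and Nocedal [5], they prove $\liminf\|g_k\|=0$ under (1.3) when the gradient is Lipschitz and the initial level set is bounded. Their estimates depend on the diameter of that set. For convex problems one would like to replace this diameter by the initial distance $R$ to the minimizer, and to bound the function values in terms of $R$ and the Lipschitz constant $L$.

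For quadratics and exact line searches this can be done. Hestenes and Stiefel [8] showed that the distance to the minimizer decreases, and the method also converges in Hilbert space [7]. Crowder and Wolfe [2] and Powell [11] showed that a nonstandard first direction can reduce finite termination to linear convergence. For strongly convex functions, not restricted to quadratics, Das Gupta, Freund, Sun and Taylor [3] gave examples on which conjugate gradients do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [9] proved a lower bound of the steepest descent order for the plane-search form on the same class. The examples of nonconvergence due to Powell [12] and Diao [4] use nonconvex functions.

In this paper we show that the desired improvement of [13] is false even for quadratics. Fix $C>0$ and any Wolfe parameters with $\delta<1/2$; this includes the values $C=1$, $\delta=0.1$, $\sigma=0.9$ used in [13]. We construct positive definite quadratics with minimizer $0$ and minimum $0$, and steps satisfying (1.3), for which the HZPR iterates behave as follows.

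* In $\ell^2$, $\|x_k\|\to\infty$ and $\inf_kf(x_k)>0$.
* For every large condition number $\kappa$, in a dimension that grows very slowly with $\kappa$,
$$\max_k\|x_k\|\ge c\sqrt\kappa\,R,\qquad f(x_k)\ge cLR^2e^{-k/(c\kappa)}\quad\text{for all }k.$$
Both bounds are sharp up to the constant $c>0$, which depends on $C,\delta,\sigma$.
* For every large $k$ there is an example in $\mathbb R^4$ with $f(x_k)\ge cLR^2/(\log k)^{12}$.

We also show that the projection is responsible. On quadratics, CG-DESCENT and the unprojected method (1.2), (1.5) satisfy $\|x_k\|\le R$ and $f(x_k)\le 2LR^2/((1-\sigma^2)k)$ for all steps obeying (1.3). We know of no earlier example in which a conjugate gradient method with sufficient descent and strong Wolfe steps has unbounded iterates on a convex quadratic with a minimizer.

Section 2 states the algorithm and proves the upper bounds. Section 3 constructs the examples.

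## 2 Algorithm and Upper Bounds

We translate the minimizer to the origin and work under the following assumption.

**Assumption (Q).** $f(x)=\frac12x^TAx$ on $\mathbb R^n$ or $\ell^2$, where $A$ is bounded and self-adjoint, and $x^TAx>0$ for $x\ne0$.

Write $L=\|A\|$, $R=\|x_0\|$, $f_k=f(x_k)$ and $\|v\|_A^2=v^TAv$. In finite dimension, $\kappa=L/\lambda_{\min}(A)$.

**Algorithm 2.1** (HZPR method [13])**.**

**Step 0:** Take $x_0$ and set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise form $d_k$ from (1.4) and (1.5).

**Step 2:** Select any $\alpha_k>0$ satisfying (1.3).

**Step 3:** Apply (1.1), increase $k$ by one and return to Step 1.

For a descent direction $d_k$, define the *error* $t_k$ of the step by

$$\alpha_k=(1+t_k)\frac{|g_k^Td_k|}{\|d_k\|_A^2}.$$

Then

$$g_{k+1}^Td_k=t_k|g_k^Td_k|,\qquad f_k-f_{k+1}=\frac{1-t_k}2\alpha_k|g_k^Td_k|=\frac{1-t_k^2}{2}\frac{(g_k^Td_k)^2}{\|d_k\|_A^2}. \tag{2.1}$$

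Thus (1.3) is equivalent to

$$|t_k|\le\sigma,\qquad t_k\le1-2\delta. \tag{2.2}$$

Our first lemma bounds the distance to the minimizer without using conjugacy. The function $W$ in its proof comes from the classical integrals of geodesics and billiards on an ellipsoid; see Moser [10]. Here it is monotone instead of constant.

**Lemma 2.2.** *Suppose Assumption (Q) holds. Consider (1.1) with nonzero directions $d_0=-g_0$ and $d_k=-\theta_kg_k+\beta_kd_{k-1}$, where $\theta_k,\beta_k$ are any real numbers. If $f_k$ is nonincreasing and*

$$\|d_k\|\ge|\beta_k|\,\|d_{k-1}\|\qquad(k\ge1), \tag{2.3}$$

*then $\|x_k\|\le R$ for all $k$.*

*Proof.* We have $d_k=Az_k$, where $z_0=-x_0$ and $z_k=-\theta_kx_k+\beta_kz_{k-1}$. Put

$$Z(x,z)=\|x\|_A^2\|z\|_A^2-(x^TAz)^2\ge0,\qquad W(x,z)=\|x\|^2+\frac{Z(x,z)}{\|Az\|^2}.$$

Since $Z$ is a Gram determinant, $Z(x_k,z_k)=\beta_k^2Z(x_k,z_{k-1})$. Hence (2.3) gives $W(x_k,z_k)\le W(x_k,z_{k-1})$. Moreover,

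$$W(x,z_k)=\Big(\|x\|^2-\frac{(x^Td_k)^2}{\|d_k\|^2}\Big)+2f(x)\frac{\|z_k\|_A^2}{\|d_k\|^2}.$$

The bracket is unchanged when $x$ moves along $d_k$, so $W(x_{k+1},z_k)\le W(x_k,z_k)$. Therefore $\|x_k\|^2\le W(x_k,z_k)\le W(x_0,z_0)=R^2$. □

The next lemma collects estimates for $\beta_k^N$. The first inequality of (2.5) is due to Hager and Zhang [6].

**Lemma 2.3.** *Suppose Assumption (Q) holds, $d_{k-1}\neq0$ and $\alpha_{k-1}>0$. Let $\beta$ lie between $0$ and $\beta_k^N$, and put*

$$v=-g_k+\beta d_{k-1},\qquad w=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}\,y_{k-1}.$$

*Then*

$$|\beta g_k^Td_{k-1}|\le\|g_k\|\|w\|+2\|w\|^2,\qquad \|v\|_A\le\sqrt L\,(\|g_k\|+2\|w\|), \tag{2.4}$$

$$-g_k^Tv\ge\frac78\|g_k\|^2,\qquad -g_k^Tv\ge\frac{\|g_k\|\|v\|_A}{2\sqrt L}. \tag{2.5}$$

*Proof.* Each inequality holds on an interval of values of $\beta$ containing $0$, so we may take $\beta=\beta_k^N$. We drop subscripts. The identity $\beta g^Td=g^Tw-2\|w\|^2$ gives the first inequality of (2.4).

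Since $y=\alpha Ad$, the vector $-g+(g^Ty/d^Ty)d$ is an $A$-orthogonal projection of $-g$. Its $A$-norm is therefore at most $\sqrt L\|g\|$. The remaining part of $v$ has $A$-norm $2\|w\|\|Ad\|/\|d\|_A\le2\sqrt L\|w\|$. This proves (2.4). Finally,

$$-g^Tv\ge\|g\|^2-\|g\|\|w\|+2\|w\|^2\ge\max\Big\{\tfrac78\|g\|^2,\ \tfrac12\|g\|(\|g\|+2\|w\|)\Big\},$$

which gives (2.5). □

**Theorem 2.4.** *Suppose Assumption (Q) holds. Consider the unprojected method (1.1)–(1.3), with each $\beta_k$ between $0$ and $\beta_k^N$. Then, for $k\ge1$,*

$$\|x_k\|\le R,\qquad f_k\le\frac{2LR^2}{(1-\sigma^2)k}.$$

*Proof.* By (1.2) and (2.5),

$$\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2=-2g_k^Td_k-\|g_k\|^2\ge0. \tag{2.6}$$

Lemma 2.2 gives $\|x_k\|\le R$, so $2f_k=g_k^Tx_k\le R\|g_k\|$. By (2.1) and (2.5),

$$f_k-f_{k+1}\ge\frac{1-\sigma^2}{8L}\|g_k\|^2\ge\frac{1-\sigma^2}{2LR^2}f_k^2.$$

Thus $1/f_k$ increases by at least $(1-\sigma^2)/(2LR^2)$ at every step. □

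Theorem 2.4 covers CG-DESCENT, with or without its truncation, and the hybrid (1.5). The unprojected DPR method satisfies $g_k^Td_k\le-(1-\frac1{4C})\|g_k\|^2$, so (2.6) gives $\|x_k\|\le R$ for it too when $C\ge1/2$.

For the projected direction (1.4) we have instead

$$\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2=\theta_k(2-\theta_k)\|g_k\|^2. \tag{2.7}$$

With (1.5), Lemma 2.3 gives $\theta_k\le9/8$, but $\theta_k$ can be negative. The following bounds remain valid.

**Theorem 2.5.** *Suppose Assumption (Q) holds and $\{x_k\}$ is generated by Algorithm 2.1. Then $\sum_k\|g_k\|^2<\infty$. In finite dimension,*

$$\|x_k\|\le\sqrt\kappa\,R,\qquad f_k\le\tfrac12LR^2e^{-c_1k/\kappa}, \tag{2.8}$$

*where $c_1>0$ depends only on $\sigma$.*

*Proof.* The first bound in (2.8) follows from $f_k\le f_0\le LR^2/2$.

Call $k$ *good* if $k=0$ or $\|g_k\|\ge\|g_{k-1}\|/2$. For good $k\ge1$, the vector $w=t_{k-1}y_{k-1}/(1+t_{k-1})$ has norm at most $3\sigma\|g_k\|/(1-\sigma)$. Since $d_k=v-(\theta_k-1)g_k$, (2.4) bounds $\|d_k\|_A$ by a constant multiple of $\sqrt L\|g_k\|$. By (2.1) there is $c_1\in(0,1/2]$, depending only on $\sigma$, such that

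$$f_k-f_{k+1}\ge c_1\|g_k\|^2/L\qquad\text{for good }k.$$

At every other index $\|g_k\|^2$ falls by a factor of at least $4$. Hence $\sum\|g_k\|^2<\infty$.

If $k$ is good and $k+1,\dots,k+i-1$ are not, then $\|g_k\|^2\ge4^{i-1}\|g_{k+i-1}\|^2\ge4^{i-1}\cdot2Lf_{k+i}/\kappa$. Therefore

$$f_k\ge(1+4^{i-1}\cdot2c_1/\kappa)f_{k+i}\ge(1+2c_1/\kappa)^if_{k+i}\ge e^{c_1i/\kappa}f_{k+i}.$$

Multiplying these inequalities over consecutive blocks completes the proof. □

## 3 Lower Bounds

Fix $C>0$ and a tolerance $\sigma_0\in(0,1)$. All steps below have error $|t|<\sigma_0$.

Our quadratics have two large eigenvalues and several small ones. The two stiff coordinates let small errors control the parameters $\beta_k$. In particular, they allow a step after which the gradient is almost parallel to the previous direction. There the correction terms make $\beta_k$ positive, while the projection removes the component along the gradient. Repeating such steps builds up a direction almost tangent to the level set. The iterates then travel from a short axis of that ellipsoid to a longer one, with almost no decrease of $f$.

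A *state* is a pair $(g,d)$ with $g^Td=-\|g\|^2\ne0$. One HZPR step with error $t$ is given by

$$
\begin{gathered}
\alpha=\frac{(1+t)\|g\|^2}{d^TAd},\qquad y=\alpha Ad,\qquad g^+=g+y,\\
\hat\beta=\frac1{\|g\|^2}\min\Big\{\frac{y^Tg^+}{1+t}-\frac{2t\|y\|^2}{(1+t)^2},\ \ y^Tg^+-Ct\|y\|^2\Big\},\\
\beta=\max\{0,\hat\beta\},\qquad\theta=1+\frac{\beta t\|g\|^2}{\|g^+\|^2},\qquad d^+=-\theta g^++\beta d.
\end{gathered}\tag{3.1}
$$

### 3.1 A model in three variables

We first study (3.1) for $A_0=\operatorname{diag}(\varepsilon^{-2},1,0)$. The coordinates $(h,s,a,b)$ describe the state

$$g=(\varepsilon h,s,1),\qquad d=-m(\varepsilon a,b,1),\qquad m=\frac{\|g\|^2}{1+sb+\varepsilon^2ha}.$$

Given positive numbers $\tau,a_*,h_*$, define three compact sets of states by $|h|\le h_*$, $a_*/2\le a\le2a_*$ and the following ranges.

| Set | Range of $s$ | Range of $b$ |
|---|---|---|
| $K_0$ | $[1/4,\,4]$ | $[1/4,\,4]$ |
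| $K_1$ | $[1/5,\,5]$ | $[\tau/2,\,2\tau]$ |
| $K_2$ | $[1/(3\tau),\,3/\tau]$ | $[1/2,\,2]$ |

We include in each set its image under $(s,b)\mapsto(-s,-b)$. This reflection commutes with (3.1).

A *move* consists of two steps, whose parameters we denote by $\beta_1,\beta_2$. We use four moves: the *plain* moves $K_0\to K_1$ and $K_1\to K_2$, the *pump* $K_2\to K_1$, and the *restart* $K_2\to K_0$.

**Lemma 3.1.** *There are $\tau,a_*,c_0>0$, $h_*>a_*$ and $\varepsilon\in(0,1)$ with the following property. For each move and each state in its initial set, there are errors $t,t'\in(-\sigma_0,\sigma_0)$ for which the two steps are defined and:*

(i) *the final state is interior to the final set;*

(ii) *$\beta_1>0$, and the intermediate direction has a negative third component;*

(iii) *$\beta_1\beta_2>c_0$ for a plain move, $\beta_1\beta_2>4/c_0$ for the pump, and $\hat\beta_2<0$ for the restart.*

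*Proof.* By symmetry assume $s,b>0$. Put

$$\chi=\min\Big\{\frac{1-t}{(1+t)^2},\,1-Ct\Big\},\qquad\omega=\frac{a^2}{a^2+b^2},\qquad\Delta=1+t\chi-(1+t)\omega\chi,$$

$$r=\frac{(1+t)(1-\omega)(1+t\chi)}{\Delta}-1=t+\frac{(1+t)\omega(\chi-1)}{\Delta}.$$

Choose $\tau<\sigma_0/64$ so that $1/2\le\chi\le2$ for $|t|\le16\tau$. We have $\chi-1=O(|t|)$ and $\omega\le16a_*^2/\tau^2$. Thus we can choose $a_*$ so that, on all three sets,

$$\Delta\ge\tfrac14,\qquad|r-t|\le\tfrac12|t|\qquad\text{for }|t|\le16\tau. \tag{3.2}$$

Below, $\simeq$ means that the difference tends to zero as $\varepsilon\to0$, uniformly in the initial state and in $|t|\le16\tau$. This will hold for any fixed $h_*$, and none of the limits involves $h$.

*The first step.* Let $v_0=(1+t)(1+sb)/(a^2+b^2)$. The new gradient is $g_1=(-u/\varepsilon,s_1,1)$, where $u\simeq v_0a$ and $s_1\simeq s-v_0b$. By (3.1),

$$\varepsilon^2\beta_1\simeq\frac{u^2\chi}{1+s^2},\qquad\theta_1\simeq1+t\chi.$$

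Write $d_1=-m_1D_1$ with $D_1=(\varepsilon a_1,b_1,1)$. Since $ua/(1+sb)\simeq(1+t)\omega$, we get

$$\varepsilon^2m_1\simeq\frac{u^2\chi}{1+sb},\qquad b_1\simeq b,\qquad a_1\simeq-\frac{\Delta(1+sb)}{u\chi}. \tag{3.3}$$

In particular, (ii) holds for small $\varepsilon$.

*The second step.* A step of length $v_1/m_1$ gives $g_2=(\varepsilon h',s',1)$, where

$$\varepsilon^2h'=-u-v_1a_1,\qquad s'=s_1-v_1b_1.$$

Set $b'=-\tau$ for $K_0\to K_1$, $b'=-1$ for $K_1\to K_2$, and $b'=\tau$ for the pump. For these three moves we determine $v_1$ from

$$h'=a_*+\zeta(a_1-a_*),\qquad\text{where }\ \zeta=\frac{s'-b'}{b_1-b'}. \tag{3.4}$$

For the restart we use $h'=a_*$ instead. After multiplication by $\varepsilon^2$, either condition is a linear equation for $v_1$ that tends to $u+v_1a_1=0$. For small $\varepsilon$ it has a unique solution, continuous in $t$, and $v_1\simeq v_0(1+t)\omega\chi/\Delta$. Hence $v_0+v_1\simeq v_0(1+t\chi)/\Delta$, and

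$$1+s'b\simeq-r(1+sb),\qquad t'=\frac{g_2^Td_1}{\|g_1\|^2}\simeq\chi r. \tag{3.5}$$

Since $|\chi r|\le48\tau$, we have $|t'|<\sigma_0$ for small $\varepsilon$. The limit of $|h'|$ is bounded independently of $h_*$. We fix $h_*$ larger than this bound and than $a_*$.

As $g_2^Ty_1/\|g_1\|^2\simeq0$ and $\|y_1\|^2/\|g_1\|^2\simeq1$,

$$\hat\beta_2\simeq\psi:=\min\Big\{-\frac{2\chi r}{(1+\chi r)^2},\,-C\chi r\Big\}.$$

By (3.2), $\psi$ has the sign of $-t$.

*The final direction.* For the plain moves and the pump, let $D=(\varepsilon a_*,b',1)$. Condition (3.4) says that $g_2=(1-\zeta)D+\zeta D_1$. Define

$$F(t)=\hat\beta_2(1-\zeta)g_2^TD+\frac{\zeta\|g_2\|^2}{m_1}\ \simeq\ \psi(1-\zeta)(1+s'b'). \tag{3.6}$$

This function is continuous. If $\hat\beta_2>0$, substituting $\theta_2=1-\beta_2m_1g_2^TD_1/\|g_2\|^2$ gives

$$d_2=-\theta_2(1-\zeta)D-\frac{m_1F(t)}{\|g_2\|^2}D_1.$$

So a zero of $F$ at which $\hat\beta_2>0$ produces the final state $(h',s',a_*,b')$. It remains to choose $t$.

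*Plain moves.* At $t=0$ we have $s'\simeq-1/b<b'<0$, and $(1/b,-b')$ is interior to the ranges of the final set. Fix $t_*\in(0,16\tau]$ so that, in the limit and for $|t|\le t_*$, we still have $s'<b'$ and $(-s',-b')$ interior to those ranges. On this interval $\zeta$ is negative and bounded away from zero. By (3.6), $F(-t_*)>0>F(t_*)$ for small $\varepsilon$. At a zero between these points,

$$\hat\beta_2m_1=\frac{-\zeta\|g_2\|^2}{(1-\zeta)g_2^TD}$$

has a positive lower bound independent of $\varepsilon$. Also $\beta_1/m_1\simeq(1+sb)/(1+s^2)$. Thus $\beta_1\beta_2>c_0$ for some $c_0>0$ independent of small $\varepsilon$.

*The pump.* Consider $t\in[-16\tau,-\tau/4]$. Here $\psi$ has a positive lower bound. The limit of $s'$ is at least $-1/b\ge-2$, so $1+s'b'$ has a positive lower bound as well. By (3.5), the limit of $1-\zeta$ has the sign of

$$r+\frac{1+b^2}{1+sb}.$$

On $K_2$ the fraction lies in $[\tau/2,15\tau/2]$. By (3.2), $r\le-8\tau$ at the left endpoint and $r\ge-3\tau/8$ at the right endpoint. So $F$ has a zero for small $\varepsilon$. At such zeros (3.6) forces $\zeta\to1$, that is, $s'-b\to0$, uniformly. This gives (i). Since $\beta_1\to\infty$ and $\beta_2$ is bounded below, (iii) follows.

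*The restart.* Take a fixed $t>0$ so small that the limit of $-s'$ lies in $(1/4,4)$. For small $\varepsilon$ we have $\hat\beta_2<0$ and $d_2=-g_2$. The final state $(a_*,s',a_*,s')$ is interior to $K_0$.

All estimates are uniform, so one $\varepsilon$ serves for all four moves. □

### 3.2 The moves on a positive definite quadratic

The constants of Lemma 3.1 are now fixed. Let

$$A=\operatorname{diag}(\varepsilon^{-2},1,M),\qquad M=\operatorname{diag}(\lambda_1,\lambda_2,\dots),\qquad1>\lambda_1>\lambda_2>\dots>0,$$

where $M$ is finite or infinite. Write

$$x=(x^{(1)},x^{(2)},\xi),\qquad g=(g^{(1)},g^{(2)},\gamma),\qquad d=(d^{(1)},d^{(2)},p),$$

so that $\gamma=M\xi$. When $\gamma\neq0$, put

$$m=-\frac{\gamma^Tp}{\|\gamma\|^2},\qquad E=\frac{p^TMp}{\|\gamma\|^2}.$$

The *reduced state* is the model state

$$\bar g=\Big(\frac{g^{(1)}}{\|\gamma\|},\frac{g^{(2)}}{\|\gamma\|},1\Big),\qquad\bar d=\Big(\frac{d^{(1)}}{\|\gamma\|},\frac{d^{(2)}}{\|\gamma\|},-m\Big).$$

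We say that $(g,d)$ lies in $K_i$ if its reduced state does.

**Lemma 3.2.** *There are $\eta>0$ and $\Gamma\ge2$, depending only on $C$ and $\sigma_0$, with the following property. Suppose that $\lambda_1\le\eta$ and that a state with $E\le\eta$ lies in the initial set of a move. Then two steps with errors in $(-\sigma_0,\sigma_0)$ lead to the final set and satisfy Lemma 3.1(iii). In both steps and all three states,*

$$\Gamma^{-1}\le\alpha\le\Gamma,\qquad\Gamma^{-1}\le m\le\Gamma,\qquad|\theta|\le\Gamma,\qquad\|g\|^2\le\Gamma\|\gamma\|^2. \tag{3.7}$$

*Also $\Gamma^{-1}\le\beta\le\Gamma$, except that $\beta_2=0$ in the restart.*

*Proof.* By homogeneity take $\|\gamma\|=1$. Then

$$
\begin{aligned}
d^TAd&=\bar d^TA_0\bar d+E,& p^T\gamma^+&=-m+\alpha E,\\
\gamma^T\gamma^+&=1+\alpha\gamma^TMp,&\|\gamma^+\|^2&=1+2\alpha\gamma^TMp+\alpha^2\|Mp\|^2.
\end{aligned}
$$

Hence $\alpha,\hat\beta,\theta,\|\gamma^+\|$ and the next reduced state are continuous functions of the reduced state, $t$, and the three numbers $E,\gamma^TMp,\|Mp\|^2$. These functions do not otherwise depend on $M$, and they give the model step when the three numbers vanish. Furthermore,

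$$(\gamma^TMp)^2\le\|Mp\|^2\le E,\qquad\sqrt{E^+}\le|\theta|\sqrt{\lambda_1}+\beta\sqrt E/\|\gamma^+\|.$$

So two consecutive steps approach the two model steps as $E,\lambda_1\to0$.

The conclusions of Lemma 3.1 are open conditions. The errors chosen there for one model state therefore work for all nearby reduced states, provided that $E$ and $\lambda_1$ are small. They also give bounds of the stated form on that neighborhood. Finitely many neighborhoods cover each initial set, which yields $\eta$ and $\Gamma$. □

A state is *fresh* if it lies in $K_0$ and $d=-g$. A *round* leads from one fresh state to another. It consists of the moves $K_0\to K_1\to K_2$, then any number of loops $K_2\to K_1\to K_2$, and then the restart. The product of the four parameters $\beta$ in a loop exceeds $4$. A round without loops is *idle* and has six steps.

From now on, constants in $O(\cdot)$ depend only on $C$ and $\sigma_0$.

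**Lemma 3.3.** *If $\lambda_1$ is small enough, an idle round can be performed from every fresh state. It multiplies each $\xi_i$ by a number in $[1-12\Gamma^2\lambda_i,\ 1-3\Gamma^{-2}\lambda_i]$.*

*Proof.* Let $\gamma^0$ be the initial value of $\gamma$. Then $\gamma_i=U_i\gamma_i^0$ and $p_i=-V_i\gamma_i^0$, where initially $U_i=V_i=1$ and

$$U_i^+=U_i-\alpha\lambda_iV_i,\qquad V_i^+=\theta U_i^++\beta V_i.$$

Induction over the six steps gives $U_i=1+O(\lambda_1)$, $V_i=O(1)$ and $V_i-V_1=O(\lambda_1)$, uniformly in $i$. In particular $E=O(\lambda_1)\le\eta$, so each successive move is available.

These estimates also give $V_i=m+O(\lambda_1)$, so $V_i\in[1/(2\Gamma),2\Gamma]$. The multiplier of $\xi_i$ is $1-\lambda_i\sum\alpha V_i$, with the sum taken over the six steps. The claim follows from (3.7). □

### 3.3 Moving along the level set

Let $2\le J\le\infty$, and take $J$ small eigenvalues

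$$\lambda_j=N_j^{-12},\qquad N_{j+1}=e^{N_j},\qquad N_1\ge N_*. \tag{3.8}$$

Here $N_*$ is a sufficiently large constant depending only on $C$ and $\sigma_0$. Put $X_i=\sqrt{\lambda_i}\,\xi_i$. Then

$$\sum_iX_i^2\le2f(x)\le\sum_iX_i^2+\|g\|^2. \tag{3.9}$$

The next lemma transfers almost all of $X_j$ to $X_{j+1}$. A superscript $0$ denotes the value at the beginning of the transfer.

**Lemma 3.4.** *Let $j<J$ and $N=N_j$. Suppose that a fresh state satisfies*

$$2f\le1,\qquad X_j\ge\tfrac14,\qquad\xi_{j+1}\ge\lambda_{j+1},\qquad\sum_{i\ne j,j+1}\gamma_i^2\le\exp(-N^{21/2}). \tag{3.10}$$

*Then finitely many rounds lead to a fresh state with*

$$X_{j+1}\ge X_j^0-\frac1N,\qquad|\xi_i-\xi_i^0|\le e^{-N}|\xi_i^0|\quad(i\ge j+2).$$

*Proof.* Write $\lambda=\lambda_j=N^{-12}$, $\nu=\lambda_{j+1}=e^{-12N}$ and $\mu=\nu/\lambda$. Put

$$X=X_j,\quad Y=X_{j+1},\quad P=\sqrt\lambda\,p_j,\quad Q=\sqrt\nu\,p_{j+1},\quad\rho=\frac PX,\quad S=Q-\mu\rho Y.$$

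Since $f$ decreases, $|X|,|Y|\le1$ throughout. One step gives

$$X^+=X+\alpha P,\quad Y^+=Y+\alpha Q,\quad P^+=-\theta\lambda X^++\beta P,\quad Q^+=-\theta\nu Y^++\beta Q.$$

The terms containing $\theta$ cancel in $S^+$, and we obtain

$$S^+=\beta\,\frac{(1+(1-\mu)\alpha\rho)S+(1-\mu)\mu\alpha\rho^2Y}{1+\alpha\rho},\qquad Y^+=(1+\mu\alpha\rho)Y+\alpha S. \tag{3.11}$$

At a fresh state $\rho=-\lambda$ and $S=0$.

We use the following rule. *On arriving at $K_2$, perform a loop if $S<N^{-9}$, and restart otherwise. Stop at the end of the first round after which $X\le2/N$.*

We prove by induction on the number $k$ of steps that, up to the stopping time, the moves are available and

$$k\le N^{41/4},\qquad X\ge\frac1N,\qquad Y\ge\frac{\nu^{3/2}}2,\qquad0\le S\le(3\Gamma)^5N^{-9}. \tag{3.12}$$

This holds initially. Suppose it holds up to the current state.

*The moves are available.* By Lemma 3.2, one step multiplies $\max\{|\gamma_i|,|p_i|\}$ by at most $\Gamma^2+2\Gamma\le\Gamma^3$. Hence

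$$\max\{|\gamma_i|,|p_i|\}\le\Gamma^{3k}|\gamma_i^0|. \tag{3.13}$$

By (3.10), the indices $i\ne j,j+1$ contribute at most $e^{-N}$ in absolute value to each of $\|\gamma\|^2$, $\gamma^Tp$ and $p^TMp$. Therefore

$$N^{-14}\le\|\gamma\|^2\le2N^{-12}, \tag{3.14}$$

and

$$(X^2+\mu Y^2)\rho=XP+YQ-YS=-m\|\gamma\|^2-YS+O(e^{-N})=O(N^{-9}).$$

It follows that $\rho=O(N^{-7})$, $P=O(N^{-8})$ and $Q=O(N^{-9})$. Thus $E=O(N^{-2})\le\eta$, and Lemma 3.2 applies whenever a new move is due. Since $|\alpha\rho|\le1/2$, (3.11) yields

$$\beta(1-\mu)S\le S^+\le\beta(2S+\mu),\qquad Y^+\ge(1-\mu)Y+\alpha S. \tag{3.15}$$

We now verify (3.12) at the next state.

*The bounds on $S$.* We have $0\le S^+\le3\Gamma\max\{S,N^{-9}\}$. By the rule, every state with $S\neq0$ comes at most five steps after a state with $S<N^{-9}$. This gives the required bounds.

*The bound on $X$.* By (3.11), the first step of a round gives $S\ge\lambda\nu^{5/2}/(4\Gamma^2)$. By (3.15), $S\ge\nu^3=e^{-36N}$ at the first arrival at $K_2$. Each loop multiplies $S$ by at least $4(1-\mu)^4>e$. A round therefore has $O(N)$ steps. It starts with $X>2/N$, and each step changes $X$ by $O(N^{-8})$. So $X\ge1/N$ persists.

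*The bounds on $Y$ and $k$.* Since $(1-\mu)^{k+1}\ge1/2$, (3.15) gives

$$Y\ge\tfrac12\Big(Y^0+\sum\alpha S\Big),$$

where the sum runs over the steps taken. As $Y^0\ge\nu^{3/2}$, the bound on $Y$ follows. Every completed round contains a step with $\alpha S\ge N^{-9}/\Gamma$. Since $Y\le1$, at most $2\Gamma N^9$ rounds can be completed. The number of steps is thus $O(N^{10})$, which is less than $N^{41/4}$.

This closes the induction and shows that the process stops after $k=O(N^{10})$ steps.

For $i\ge j+2$ we have $\lambda_i\le\exp(-12e^N)$, so (3.13) gives

$$|\xi_i-\xi_i^0|\le k\Gamma^{3k+1}\lambda_i|\xi_i^0|\le e^{-N}|\xi_i^0|.$$

In particular, $\sum_{i\ge j+2}X_i^2$ changes by $O(e^{-N})$.

By (2.1), (3.7) and (3.14), each step lowers $f$ by $O(N^{-12})$. The total decrease is therefore $O(N^{-2})$. At the final state,

$$X^2\le4N^{-2},\qquad\sum_{i<j}X_i^2\le N^{12}e^{-N},\qquad\|g\|^2=O(N^{-12}).$$

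Comparing (3.9) at the initial and final states gives $Y^2\ge(X^0)^2-O(N^{-2})$. Since $Y>0$ and $X^0\ge1/4$, we conclude that $Y\ge X^0-1/N$. □

We can now prove the main result. Let $\log^*\kappa$ be the number of times the logarithm must be applied to $\kappa$ to reach a value at most $1$.

**Theorem 3.5.** *Let $C>0$ and $\sigma_0\in(0,1)$. There are $c>0$ and $\kappa_0$, depending only on $C$ and $\sigma_0$, such that each of the following occurs for some quadratic satisfying Assumption (Q), some $x_0\neq0$, and some infinite run of (1.1), (1.4), (1.5) with $|t_k|<\sigma_0$ for all $k$.*

(a) *The space is $\ell^2$, the operator $A$ is compact, $\inf_kf_k>0$ and $\|x_k\|\to\infty$.*

(b) *The condition number is any prescribed $\kappa\ge\kappa_0$, the dimension is at most $3+\log^*\kappa$, and*

$$\max_k\|x_k\|\ge c\sqrt\kappa\,R,\qquad f_k\ge cLR^2e^{-k/(c\kappa)}\quad(k\ge0).$$

(c) *The condition number is any prescribed $\kappa\ge\kappa_0$, the dimension is $4$, and*

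$$\max_k\|x_k\|\ge\frac{c\sqrt\kappa\,R}{(\log\kappa)^6},\qquad f_k\ge\frac{cLR^2e^{-k/(c\kappa)}}{(\log\kappa)^{12}}\quad(k\ge0).$$

*If $\delta<1/2$ and $\sigma_0\le\min\{\sigma,1-2\delta\}$, these are runs of Algorithm 2.1.*

*Proof.* The last assertion follows from (2.2). Use the eigenvalues (3.8), and define $x_0$ by

$$\xi_1=\tfrac12\lambda_1^{-1/2},\qquad\xi_i=2\lambda_i\ \ (i\ge2),\qquad x^{(1)}=\varepsilon^3a_*\|\gamma\|,\qquad x^{(2)}=\|\gamma\|.$$

The reduced initial state has coordinates $(a_*,1,a_*,1)$, so it is fresh. For large $N_*$,

$$2f_0\le1,\qquad R^2\le N_1^{12},\qquad L=\varepsilon^{-2}.$$

For $j<J$, *stage $j$* consists of $\lceil N_j^{11}\rceil$ idle rounds followed by the transfer of Lemma 3.4. If $J$ is finite, stage $J$ consists of infinitely many idle rounds. We claim that, at the beginning of stage $j$,

$$X_j\ge\frac12-B\sum_{l<j}\frac1{N_l},\qquad\xi_i\ge2\lambda_i\Big(1-B\sum_{l<j}\frac1{N_l}\Big)\quad(i>j), \tag{3.16}$$

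where $B=24\Gamma^2+1$. We take $N_*$ so large that $B\sum_l1/N_l\le1/4$.

The claim holds for $j=1$. Suppose it holds for some $j<J$, and write $N=N_j$. By Lemma 3.3, the idle rounds multiply each $\xi_i$ with $i\ge j$ by at least $1-24\Gamma^2/N$. Hence the first three conditions of (3.10) hold after these rounds.

For $i<j$ we have $\lambda_i\ge(\log N)^{-12}$. Lemma 3.3 and $\sum X_i^2\le1$ then give

$$\sum_{i\ne j,j+1}\gamma_i^2\le\exp\Big(-\frac{6N^{11}}{\Gamma^2(\log N)^{12}}\Big)+\exp(-12e^N)\le\exp(-N^{21/2}).$$

So Lemma 3.4 applies, and it gives (3.16) for $j+1$. In particular, $X_j\ge1/4$ and $f\ge1/32$ at the beginning of every stage.

For (a), take $J=\infty$ and $N_1=N_*$. Since $f_k$ decreases, $f_k\ge1/32$ for all $k$. The proof of Theorem 2.5 uses only a bound on $|t_k|$ below $1$, so $\|g_k\|\to0$. Hence $\|x_k\|\ge2f_k/\|g_k\|\to\infty$.

Now let $J$ be finite, so that $\kappa=\varepsilon^{-2}N_J^{12}$, and let stage $J$ begin at iteration $k_J$. Then

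$$\|x_{k_J}\|\ge\tfrac14\lambda_J^{-1/2}\ge\frac{\varepsilon}{4N_1^6}\sqrt\kappa\,R.$$

By monotonicity and Lemma 3.3, for every $k\ge0$,

$$f_k\ge f_{k_J+6k}\ge\tfrac1{32}(1-12\Gamma^2\lambda_J)^{2k}\ge\frac{\varepsilon^2}{32N_1^{12}}LR^2\exp\Big(-\frac{48\Gamma^2k}{\varepsilon^2\kappa}\Big).$$

Given a large $\kappa$, put $N_J=(\varepsilon^2\kappa)^{1/12}\ge e^{N_*}$. For (b), take logarithms repeatedly until the result lies in $[N_*,e^{N_*})$, and call it $N_1$. Then $N_1$ is bounded by a constant, and the dimension is $J+2\le3+\log^*\kappa$. For (c), take $J=2$, so that $N_*\le N_1=\log N_2\le\log\kappa$. □

Part (b) shows that both estimates in (2.8) are sharp up to constants. Taking $\kappa=k$ in part (c) shows that Algorithm 2.1 with $\delta<1/2$ has no bound $f_k=O(LR^2k^{-q})$, for any $q>0$, that is uniform over quadratics in four variables. By Theorem 2.4, removing the projection gives such a bound with $q=1$ in every dimension. If the projection is kept, restarting whenever $\theta_k<0$ restores $\|x_k\|\le R$, by (2.7) and Lemma 2.2.

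Theorem 3.5 concerns the worst steps that (1.3) allows. Its constants have not been optimized, and the $\kappa_0$ produced by the proof is very large. It makes no claim about the particular line search used in the experiments of [13].
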